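# Weak Volatility Changes and Invalid Proxies: Chi-Square Inference When the Rank Condition Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in SVARs identified by volatility changes rests on a rank condition that fails, or nearly fails, when the changes are small or close to proportional across shocks. We show that conventional chi-square critical values often survive this failure. We assume known break dates, unrestricted shock variances, asymptotically normal sample covariances, and a fourth-moment condition that holds for independent shocks and for sign-symmetric shocks with dependent volatilities.

For zero and stability restrictions that identify the model at *some* parameter value, the overidentification statistic is then asymptotically dominated by a chi-square law at *every* parameter value. Its degrees of freedom are the usual ones plus a computable defect, which is zero for the test of constant impulse responses with contaminated proxies. With two regimes, tests on a single target shock need no correction if the variables in its structural equation have stable coefficients and stable responses. Its effects on other variables may change.

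The proofs rest on a Gaussian waist inequality for sets invariant under a finite group. An example with restricted shock variances shows that, outside our conditions, the conventional test can have size arbitrarily close to one.

## 1 Introduction

Volatility changes can identify structural shocks when external instruments cannot. Angelini, Fanelli and Neri (2024), hereafter AFN, combine the two sources of information through stability restrictions, which specify the coefficients that stay fixed across regimes. Under a rank condition, their classical minimum distance (CMD) procedure has standard asymptotics even if the proxies are weak or contaminated.

This moves the burden of identification to the volatility change. The rank condition requires the shock variances to move in sufficiently different proportions, which is doubtful in an episode such as the Great Moderation, when many variances fell together. AFN single out weak shifts as the case in which their approach can fail. The usual remedy is projection, which gives no credit for the estimated parameters and so uses much larger critical values.

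We show that, for an important class of restrictions, the minimized CMD criterion needs no remedy. The textbook test controls size for every strength of the volatility shifts and of the proxies, including complete lack of identification. Throughout, break dates are known, shock variances are unrestricted, and sample covariances are asymptotically normal. We also assume that reversing the sign of a shock leaves their asymptotic covariance matrix unchanged.

There are two econometric results.

- **Specification tests.** Proposition 1 covers homogeneous restrictions on the columns of the impact matrices, provided they identify the model somewhere. The statistic is asymptotically dominated by $\chi^2_{c+\delta}$, where $c$ is the usual degree of overidentification and the defect $\delta$ is found by linear algebra. We have $\delta=0$ for the standard tests of constant impulse response functions (IRFs) and of block-recursive schemes.
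- **Target IRFs.** Proposition 2 covers linear restrictions on one shock when the variables in its equation have stable coefficients and responses. The bound is $\chi^2_c$, provided $c$ is at least the number of breaks. In the classical two-regime model, a single relative impact response can therefore be tested with the $\chi^2_1$ critical value, however many variance changes are tied.

The reason is topological. Reversing the sign of a shock preserves the null hypothesis and reverses the directions in which it can be violated. A Borsuk–Ulam argument then shows that the null set meets every suitably symmetric $c$-parameter family of covariance matrices. Proposition 3 shows that such a set is, in distribution, at least as close to a Gaussian observation as a linear subspace of codimension $c$.

Some structure is necessary. Proposition 4 gives models in AFN's class for which the size of the conventional test approaches one.

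**Connections with the literature.** Identification through heteroskedasticity is developed by Rigobon (2003) and Lanne and Lütkepohl (2008). Stability restrictions are studied by Magnusson and Mavroeidis (2014) and Bacchiocchi and Kitagawa (2024). The specification tests of Lanne, Lütkepohl and Maciejowska (2010), Schlaak, Rieth and Podstawski (2023) and AFN are justified under identification. The closest work on weak shifts is Lewis (2022). His non-conservative subset tests rely on conditions under which the parameters not being tested are strongly identified under the null. We impose no such condition.

Chi-square bounds with weakly identified nuisance parameters are known for homoskedastic linear IV models (Guggenberger, Kleibergen, Mavroeidis and Chen, 2012). They extend to approximately Kronecker covariance matrices (Guggenberger, Kleibergen and Mavroeidis, 2024). Our null sets are more general than rank conditions, and our covariance matrices need no Kronecker structure.

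Andrews and Mikusheva (2016) and Andrews (2017) obtain validity in general models by modifying the test. Bei and Navjeevan (2026) give conditions for the $\chi^2_1$ bound in a two-dimensional degenerate problem. Inoue, Jordà and Kuersteiner (2025) study the subset Anderson–Rubin statistic in nonlinear GMM. We do not use their results, and Proposition 4 shows that the bound cannot hold for all minimum distance problems.

Proposition 3 descends from the waist inequality of Gromov (2003). See Akopyan and Karasev (2020) for odd maps and Klartag (2018) for holomorphic maps. We need a version for several commuting symmetries and for sets that are not given as fibers of a map. Our proof combines heat flow, used for Gaussian isoperimetry by Bakry and Ledoux (1996), with an idea from min–max theory: a $c$-parameter family can avoid critical points of index above $c$ (Lazer and Solimini, 1988).

**Structure of the paper.** Section 2 presents the model and the results. Section 3 works out their implications for a fiscal proxy-SVAR, and Section 4 concludes. The supplementary material contains all proofs.

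## 2 Proxy-SVARs with Volatility Shifts of Unknown Strength

### 2.1 Baseline Model and Test Statistic

Let $u_t$ contain $n$ VAR innovations and let $z_t$ contain $r\ge0$ proxies. Put $\eta_t=(u_t',z_t')'$ and $N=n+r$. There are $M\ge2$ regimes with known dates. In regime $m$,

$$
\eta_t=G_m\Psi_m^{1/2}\xi_t,\qquad 
G_m=\begin{pmatrix}H_m&0\\ R_m&\Omega_m\end{pmatrix},\qquad 
\Sigma_m:=\mathbb E(\eta_t\eta_t')=G_m\Psi_mG_m'. \tag{1}
$$

The vector $\xi_t$ stacks the standardized structural shocks and measurement errors. The matrix $G_m$ is nonsingular, and $\Psi_m$ is diagonal with positive entries. The block $R_m$ contains both relevance and contamination coefficients. In AFN's notation, $G_1=G$, $G_2=G+\Delta_G$, $\Psi_1=I$ and $\Psi_2=\Psi$.

Let $\mu\in\mathbb R^d$ collect the distinct entries of $\Sigma_1,\dots,\Sigma_M$. Let $\mathcal O$ be the open convex set on which these matrices are positive definite. A hypothesis defines a set $\mathcal S\subset\mathcal O$, and the CMD statistic is

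$$
J_T=\inf_{\mu\in\mathcal S}\;T(\hat\mu-\mu)'\hat V^{-1}(\hat\mu-\mu). \tag{2}
$$

Write $F_c$ for the $\chi^2_c$ distribution function. We write $J_T\preceq\chi^2_c$ if

$$
\limsup_{T\to\infty}\mathbb P(J_T>x)\le 1-F_c(x)\qquad\text{for all }x>0 .
$$

### 2.2 DGP and Assumptions

The DGP may depend on $T$, so our bounds hold along arbitrary drifting sequences. Let $\mu_T$ be the true moment vector.

**Assumption 1 (Reduced form).** The sequence $\mu_T$ stays in a compact subset of $\mathcal O$. There are matrices $V_T$, with eigenvalues bounded away from zero and infinity, such that

$$
V_T^{-1/2}\sqrt T(\hat\mu-\mu_T)\overset{d}{\to}N(0,I_d),\qquad \hat V-V_T\overset{\mathbb P}{\to}0 .
$$

This is the drifting-sequence form of the usual reduced-form asymptotics; see Brüggemann, Jentsch and Trenkler (2016). It allows the matrices $\Sigma_m$ to be equal, proportional, or to approach such configurations at any rate. It also allows $R_m$ to vanish at any rate.

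Let $D_j$ be the identity matrix with its $j$-th diagonal entry replaced by $-1$. Reversing the sign of shock $j$ replaces $\eta_t$ by $Q_m\eta_t$, where $Q_m=G_mD_jG_m^{-1}$ is evaluated at the true parameters. The maps $\Sigma_m\mapsto Q_m\Sigma_mQ_m'$ define a linear map $\rho_j$ on $\mathbb R^d$ that fixes $\mu_T$.

**Assumption 2 (Sign reversal).** For each shock $j$ under consideration, $\rho_jV_T\rho_j'=V_T$.

In the usual case $V_T$ is built from the long-run covariances of the products $\xi_{i,t}\xi_{l,t}$. Assumption 2 then says that products which change sign with shock $j$ have zero long-run covariance with products which do not. Either of the following conditions is sufficient.

- **Independence.** The process $\{\xi_{j,t}\}$ is independent of the remaining shocks. Each relevant fourth moment then has a zero-mean factor. Skewness, arbitrary finite kurtosis and shock-specific GARCH effects are allowed.
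- **Symmetry.** The joint law of the shocks is unchanged when the path of shock $j$ is negated. This covers independent symmetric innovations multiplied by mutually dependent volatility processes that are independent of the innovations.

Fourth moments may differ across regimes and across pairs of shocks. The maps $\rho_j$ are unknown, and they play no role in computing (2).

### 2.3 Testing the Stability Restrictions

Write $G=(G_1,\dots,G_M)$ and multiply such tuples regime by regime. We consider restrictions $G\in\mathcal L$, where $\mathcal L$ is defined by homogeneous linear equations, each involving one column in one or more regimes. Zero restrictions and stability restrictions have this form. The matrices $\Psi_m$ are unrestricted. Setting $\Psi_1=I$ is a normalization and does not alter $\mathcal S$.

Define

$$
\mathcal A=\{A=(A_1,\dots,A_M):\ GA\in\mathcal L\text{ for all }G\in\mathcal L\},
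\qquad \delta=\dim\mathcal L-\dim\mathcal A . \tag{3}
$$

Thus $\mathcal A$ contains the recombinations of shocks that always preserve the restrictions. The *defect* $\delta$ is nonnegative, because $A\mapsto GA$ is injective for nonsingular $G$.

Let $\mathcal A_d$ be the diagonal tuples in $\mathcal A$. They only rescale the shocks, so the Jacobian of $(G,\Psi)\mapsto\mu$ has rank at most $\dim\mathcal L+MN-\dim\mathcal A_d$. Attaining this rank is AFN's rank condition once scales are normalized. We call the restrictions *identifiable* if it is attained at some admissible parameter value. The conventional number of overidentifying restrictions is

$$
c=MN(N-1)/2-\dim\mathcal L+\dim\mathcal A_d .
$$

**Proposition 1 (Overidentification test under arbitrary volatility shifts).** *Suppose that the restrictions are identifiable and true, and that $c+\delta\ge1$. Let Assumption 1 hold, and let Assumption 2 hold for $j=1,\dots,N$. Then:*

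*(i) $J_T\preceq\chi^2_{c+\delta}$, whether or not the rank condition holds at the true parameter.*

*(ii) If $\mathcal L$ contains the identity and is closed under multiplication, then $\delta=0$.*

*(iii) If $\delta=0$, the bound is attained: $J_T\overset{d}{\to}\chi^2_c$ at any fixed parameter value satisfying the rank condition.*

When $\delta=0$, the conventional test therefore has asymptotic size equal to its nominal level. Part (ii) covers the following hypotheses. Each is identifiable, as one sees by choosing distinct variance ratios.

1. **Constant IRFs with $M\ge3$ regimes and no proxies.** Here $c=(M-2)n(n-1)/2$.
2. **Constant IRFs with invalid proxies.** Take two regimes with $G_1=G_2$, unrestricted $H$ and $R$, and triangular $\Omega$. This is AFN's constant-IRF model with unrestricted contamination, and $c=nr+r(r-1)/2$.
3. **Block-recursive models with changing IRFs.** Let $G_m$ be block lower triangular with stable diagonal blocks. The off-diagonal blocks may be all stable or all free to change.

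For other patterns, part (i) still supplies a valid critical value. We do not claim that it is sharp when $\delta>0$.

### 2.4 Inference on the Target IRFs

Hypotheses about one response typically have a positive defect. The defect can be avoided by modeling only the target shock.

Let $\eta_t\in\mathbb R^N$ contain the VAR innovations and any contaminated proxies. Proxies that the researcher wishes to treat as exogenous are collected separately in $v_t\in\mathbb R^q$, $q\ge0$. In regime $m$, the target shock $\varepsilon_t$ satisfies

$$
\varepsilon_t=b_m'\eta_t,\qquad \eta_t=h_m\varepsilon_t+e_t,\qquad b_m'h_m=1,
$$

where $e_t$ is uncorrelated with $\varepsilon_t$ and $v_t$. The vector $h_m$ contains the impact responses and proxy loadings. The vector $b_m$ is the structural equation, for example a policy rule. With $C_m=\mathbb E(\eta_tv_t')$, the moment conditions are

$$
\Sigma_mb_m=\lambda_mh_m,\qquad C_m=h_m\phi_m',\qquad m=1,\dots,M, \tag{4}
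$$

where $\lambda_m>0$ and $\phi_m\in\mathbb R^q$ are free. No structural model is imposed on $e_t$.

Suppose that only the first $N_0$ entries of $b_m$ may be nonzero. In this subsection, $\mu$ collects the matrices $C_m$ and the distinct entries in the first $N_0$ columns of each $\Sigma_m$. The set $\mathcal O$ requires the leading $N_0\times N_0$ blocks to be positive definite. The only sign reversal is that of $(\varepsilon_t,v_t)$:

$$
\rho:\ (\Sigma_m,C_m)\mapsto(Q_m\Sigma_mQ_m',\,-Q_mC_m),\qquad Q_m=I-2h_mb_m', \tag{5}
$$

evaluated at the true parameters. This is well defined on $\mu$, since $Q_m'$ preserves the span of the first $N_0$ coordinate vectors.

The restrictions are $b=(b_1,\dots,b_M)\in\mathcal B$ and $h=(h_1,\dots,h_M)\in\mathcal H$, where $\mathcal B$ and $\mathcal H$ are linear subspaces. We require that

$$
b_m'h_m\ \text{ does not depend on }m,\qquad\text{for all }b\in\mathcal B,\ h\in\mathcal H. \tag{6}
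$$

Condition (6) holds if each variable is of one of three types:

- it is excluded from the equation, in which case its response may change;
- it has zero impact response, in which case its coefficient may change;
- both its coefficient and its response are stable.

Adding homogeneous linear restrictions on $b$ or on $h$ preserves (6). The conventional degrees of freedom for (4) are

$$
c=M(N-1)(1+q)-(\dim\mathcal B+\dim\mathcal H-2). \tag{7}
$$

**Proposition 2 (Target-shock inference without identification).** *Suppose that (4) holds for some $(b,h)\in\mathcal B\times\mathcal H$ with $b_m'h_m=1$, that (6) holds, and that $c\ge M-1$. Let Assumption 1 hold, and let Assumption 2 hold for the map (5). Then $J_T\preceq\chi^2_c$. There are parameter values in the null at which $J_T\overset{d}{\to}\chi^2_c$.*

With one break, the requirement $c\ge M-1$ only says that there is something to test.

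A hypothesis on a relative response, $h_{i,m}=\beta h_{1,m}$, is one more linear restriction on $\mathcal H$. Let $J_T(\beta)$ be the resulting statistic, and compute $c$ from (7) with this restriction included. Under the conditions of Proposition 2,

$$
\{\beta:\ J_T(\beta)\le F_c^{-1}(1-\alpha)\} \tag{8}
$$

has asymptotic coverage at least $1-\alpha$ along every admissible sequence. The same holds for a ratio of coefficients in $b_m$, such as a policy elasticity. If the restrictions do not label the target shock, (8) will also contain the values belonging to other shocks that satisfy them.

In the classical model with two regimes, no proxies and constant $b$ and $h$, we get $c=1$ for every $n$. Adding $r$ contaminated proxies with stable loadings on the target shock gives $c=r+1$. Their contamination may change freely.

Dynamic, regime-specific responses can be handled by local projections. Append to $\eta_t$ the residual from projecting an outcome at date $t+\ell$ on information dated $t-1$, and exclude it from the equation. Its entry in $h_m$ is the horizon-$\ell$ response in regime $m$.

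Assumptions 1 and 2 must then hold for the enlarged vector. Assumption 2 does hold if the shocks are independent across components and dates, with $v_t$ grouped with $\varepsilon_t$. In that case every relevant fourth moment contains an unmatched zero-mean factor.

### 2.5 Why the Chi-Square Bound Holds

Consider the classical two-regime model and the hypothesis that some column of $H$ is orthogonal to a known vector $a$. Put $B=\Sigma_1^{-1}\Sigma_2$. The hypothesis is equivalent to

$$
f(\mu):=\det(a,Ba,\dots,B^{n-1}a)=0 .
$$

Reversing the target shock changes the sign of $f$ and preserves the limiting Gaussian law. The null hypersurface therefore divides that law into two equal parts, however weak the shift is. The Gaussian isoperimetric inequality then gives the $\chi^2_1$ bound.

With several restrictions, the null set no longer divides the space. The next result replaces isoperimetry. A map $\varphi$ is called *equivariant* if $\varphi(g\omega)=g\varphi(\omega)$ for every group element $g$.

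**Proposition 3 (Equivariant Gaussian waist inequality).** *Let a finite group $\Gamma$ act orthogonally on $\mathbb R^d$, and smoothly and freely on a compact manifold $K$ of dimension $c$, where $1\le c<d$. Let $\mathcal X\subset\mathbb R^d$ be $\Gamma$-invariant, and suppose that every continuous equivariant map $K\to\mathbb R^d$ meets $\mathcal X$. If $Z\sim N(0,I_d)$, then*

$$
\mathbb P\{\operatorname{dist}(Z,\mathcal X)^2\le x\}\ge F_c(x)\qquad\text{for all }x>0 .
$$

The hypothesis involves neither the curvature of $\mathcal X$ nor its smoothness at the origin. It can be verified at any convenient point fixed by the group. In our application, we keep the true impact coefficients and choose shock variances that identify the model strongly. This is why identifiability at one parameter value controls size at all of them.

### 2.6 A Model in Which the Conventional Test Fails

AFN also allow restrictions on $\Psi_m$, and the chi-square bound does not extend to their entire class. Take two regimes, one proxy and $n\ge2$. Impose

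$$
\Psi_1=\Psi_2=I,\qquad R_1=R_2,\qquad (H_1)_{ij}=0\ \ (j>i),\qquad (H_2)_{ij}=0\ \ (j>i+1). \tag{9}
$$

**Proposition 4 (Size distortion).** *Model (9) has one overidentifying restriction and satisfies the rank condition at some parameter value. Let $\xi_t$ be i.i.d. Gaussian, with $H_1=I$, $H_2=2I$, $R_m=0$ and $\Omega_m=1$. Let a fraction $\tau\in(0,1)$ of the sample lie in the first regime. Under Assumption 1,*

$$
\liminf_{T\to\infty}\mathbb P(J_T>x)\ge
\mathbb P\Big\{\big(\sqrt{(1-\tau)W_1}-\sqrt{\tau W_2}\big)^2>x\Big\},
$$

*where $W_1,W_2$ are independent $\chi^2_n$ variables. If $\tau\ne1/2$, the right-hand side tends to one as $n\to\infty$.*

The distortion also arises in small systems. For $n=3$ and a nominal level of 5%, the lower bound approaches 0.28 as $\tau\to0$. The volatility shift in this example is large, and the rank condition fails because the proxy is irrelevant.

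## 3 Implications for a Fiscal Proxy-SVAR

Consider the dimensions of AFN's application: tax revenues, spending and output, two fiscal proxies, and one break. Table 1 compares our 5% critical values with those of projection. For projection we count the zero-covariance conditions used and give no credit for the estimated impact or equation coefficients.

**Table 1.** Degrees of freedom, with 5% critical values in parentheses.

| Hypothesis | Result | This paper | Projection |
|---|---|---|---|
| Constant $G$, both proxies contaminated | Prop. 1 | 7 (14.07) | 20 (31.41) |
| Impact tax multiplier, no proxies | Prop. 2 | 1 (3.84) | 4 (9.49) |
| Impact tax multiplier, two contaminated proxies with stable tax-shock loadings | Prop. 2 | 3 (7.81) | 8 (15.51) |
| Exogeneity of the tax proxy, with regime-specific relevance | Prop. 2 | 4 (9.49) | 8 (15.51) |

*Notes:* The last three rows maintain a stable tax equation and stable impact effects of the tax shock on the three VAR variables.

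A regime-specific multiplier at a later horizon has the same degrees of freedom as the impact multiplier, because the appended variable adds two moment conditions and two free responses. AFN's preferred empirical specification places all its parameters in $G$ and $\Delta_G$ and holds $\Psi$ fixed. Proposition 1 therefore does not cover it.

## 4 Concluding Remarks

For the zero-defect models of Proposition 1 and the target-shock models of Proposition 2, informative volatility shifts are needed for power but not for size. Under our assumptions, no pre-test of the shifts or of the proxies is required.

These conclusions concern the globally minimized CMD criterion and the confidence sets obtained by inverting it. They do not cover Wald intervals, differences between two minimized criteria, or break dates estimated from weak shifts.

## Supplementary Material

We use the following fact twice. Suppose a finite group acts freely on a compact manifold $K$ and linearly on $\mathbb R^d$. Then there are smooth equivariant maps $\nu_a:K\to\mathbb R^d$, linear in a finite-dimensional parameter $a$, such that $a\mapsto\nu_a(\omega)$ is onto for every $\omega$.

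To construct them, take a bump function $\chi$ whose support is disjoint from its translates. For each coordinate vector $y$, form the map $\omega\mapsto\sum_g\chi(g^{-1}\omega)\,gy$. By compactness, finitely many such maps span $\mathbb R^d$ at every point.

### S.1 Proof of Proposition 3

Let $U=\{y:\operatorname{dist}(y,\mathcal X)^2\le x\}$ and

$$
p(t,y)=\mathbb P(y+\sqrt t\,Z\in U),\qquad t>0 .
$$

The function $p$ is smooth, is $\Gamma$-invariant in $y$, and satisfies $\partial_tp=\frac12\operatorname{tr}\nabla^2p$. Its derivatives of each order are bounded on $[t_0,1]\times\mathbb R^d$ for every $t_0>0$.

Suppose the conclusion fails. Then $0<p<1$ everywhere, and $p(1,0)=F_c(s)$ for some $0<s<x$. For each $k$ we have $1-F_k(z)=e^{-z/2+o(z)}$ as $z\to\infty$. We can therefore fix $t_0\in(0,1)$ such that

$$
F_c(s/t_0)<F_d(x/t_0)\le p(t_0,y)\qquad\text{for all }y\in\mathcal X. \tag{S1}
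$$

We will deform the constant map $K\to\{0\}$, as $t$ decreases from $1$ to $t_0$, into an equivariant map that misses $\mathcal X$.

*Step 1: a bound on $c$ eigenvalues.* Let $f_c=F_c'$, and define $\gamma(F_c(z))=zf_c(z)$, with $\gamma(0)=0$. Let $\ell_1\le\dots\le\ell_d$ be the eigenvalues of

$$
\nabla^2p(t,y)=t^{-1}\mathbb E\big[\mathbb I(y+\sqrt tZ\in U)(ZZ'-I)\big].
$$

Let $W\sim\chi_c^2$ be the squared norm of the projection of $Z$ on the first $c$ eigenvectors, and choose $z$ with $F_c(z)=p(t,y)$. Among events of probability $p(t,y)$, the integral of $c-W$ is largest on $\{W\le z\}$. Since $(2zf_c(z))'=(c-z)f_c(z)$, we obtain

$$
-\frac12\sum_{i\le c}\ell_i\le\frac1{2t}\mathbb E\big[(c-W)\,\mathbb I(W\le z)\big]=\frac{\gamma(p(t,y))}{t}. \tag{S2}
$$

*Step 2: a continuous choice of direction.* Fix $t$, a number $\epsilon>0$ and a Lipschitz equivariant map $\varphi:K\to\mathbb R^d$. Evaluate $\nabla p$, $\nabla^2p$ and $\ell_i$ at $(t,\varphi(\omega))$. We construct a Lipschitz equivariant unit vector field $e(\omega)$ with

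$$
e'\nabla p\le\epsilon,\qquad e'(\nabla^2p)e\le\ell_{c+1}+\sqrt\epsilon. \tag{S3}
$$

Let $B(\omega)$ be the positive semidefinite part of $(\ell_{c+1}+\sqrt\epsilon)I-\nabla^2p$. It is Lipschitz in $\omega$ and satisfies $B(g\omega)=gB(\omega)g'$. At least $c+1$ of its eigenvalues are $\sqrt\epsilon$ or larger. Put

$$
w_a(\omega)=B(\omega)\big(\nu_a(\omega)-\nabla p\big).
$$

For almost every $a$ in the unit ball, $w_a$ has no zero. To see this, cover $K$ by $O(\varrho^{-c})$ balls of radius $\varrho$. If $w_a$ vanishes in one ball, its value at the center is $O(\varrho)$. The map $a\mapsto B(\omega)\nu_a(\omega)$ has $c+1$ singular values bounded below uniformly in $\omega$, so the set of such $a$ has measure $O(\varrho^{c+1})$. Summing over the balls and letting $\varrho\to0$ proves the claim.

Choose such an $a$ with $\sup\|\nu_a\|\le\epsilon$, and set $e=w_a/\|w_a\|$. The second inequality in (S3) holds because $e$ lies in the range of $B$. The first follows from

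$$
w_a'\nabla p=w_a'\nu_a-(\nu_a-\nabla p)'B(\nu_a-\nabla p)\le\epsilon\|w_a\| .
$$

*Step 3: one step backward in time.* Define $\tilde\varphi=\varphi+\sqrt{(d-c)\epsilon}\;e$, which is again Lipschitz and equivariant. For $t_0\le t-\epsilon<t\le1$, Taylor's formula, (S3) and (S2) give

$$
\begin{aligned}
p(t-\epsilon,\tilde\varphi)
&\le p(t,\varphi)-\frac\epsilon2\sum_{i=1}^d\ell_i+\frac{(d-c)\epsilon}{2}\,\ell_{c+1}+C\epsilon^{3/2}\\
&\le p(t,\varphi)+\frac\epsilon t\,\gamma\big(p(t,\varphi)\big)+C\epsilon^{3/2}.
\end{aligned}\tag{S4}
$$

This holds at every $\omega$. The constant $C$ does not depend on $\varphi$, $t$ or $\epsilon$.

*Step 4: iteration.* Take $\epsilon=(1-t_0)/k$ and $t_j'=1-j\epsilon$. Start from $\varphi_0\equiv0$ and apply Step 3 repeatedly to obtain $\varphi_1,\dots,\varphi_k$.

The function $\bar p(t)=F_c(s/t)$ solves $\bar p'=-\gamma(\bar p)/t$, with $\bar p(1)=p(1,0)$. Fix $p^*\in(\bar p(t_0),1)$. Since $\gamma'(F_c(z))=(c-z)/2$, the function $\gamma$ has a finite Lipschitz constant $L$ on $[0,p^*]$. For small $\epsilon$, the map $z\mapsto z+\epsilon\gamma(z)/t$ is increasing on this interval.

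Let $\kappa_j=\max_\omega\big(p(t_j',\varphi_j(\omega))-\bar p(t_j')\big)_+$, so that $\kappa_0=0$. As long as $\bar p(t_0)+\kappa_j\le p^*$, (S4) implies

$$
\kappa_{j+1}\le(1+L\epsilon/t_0)\,\kappa_j+C'\epsilon^{3/2}.
$$

For large $k$, induction gives $\kappa_j=O(\sqrt\epsilon)$ uniformly in $j\le k$. Hence $p(t_0,\varphi_k)\le F_c(s/t_0)+O(\sqrt\epsilon)$ on $K$. By (S1), $\varphi_k$ misses $\mathcal X$ for large $k$, a contradiction. ∎

### S.2 From One Identified Point to a Uniform Bound

Let $\Gamma=\{\pm1\}^s$ act linearly on $\mathbb R^d$ and preserve $\mathcal O$. A *symmetric model of codimension $c$* consists of a smooth manifold $E$ without boundary, of dimension $d-c$ and with a smooth $\Gamma$-action, and a smooth equivariant map $\pi:E\to\mathcal O$ with two properties.

**(a)** The map $\pi$ is proper: preimages of compact subsets of $\mathcal O$ are compact.

**(b)** Some $\Gamma$-fixed point $\mu^*\in\mathcal O$ has exactly one preimage. The derivative of $\pi$ there is injective, and its range contains every $\Gamma$-fixed vector.

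**Lemma S.1.** *For a symmetric model of codimension $c\ge1$, there is a compact $c$-dimensional manifold $K$ with a free $\Gamma$-action such that every continuous equivariant map $K\to\mathcal O$ meets $\pi(E)$.*

*Proof.* The range of the derivative in (b) is invariant. Choose an invariant complement $\mathcal W$ with a basis $w_1,\dots,w_c$ of joint eigenvectors. Then

$$
gw_i=\Big(\prod_{j\in I_i}g_j\Big)w_i,
$$

where $I_i\subset\{1,\dots,s\}$ is nonempty by (b). Let $j(i)=\min I_i$, and let $c_j$ be the number of indices $i$ with $j(i)=j$.

Take $K=S^{c_1}\times\dots\times S^{c_s}$, with $g_j$ multiplying the $j$-th sphere. This action is free. Denote the coordinates of the $j$-th sphere by $y_j$ and $(x_i)_{j(i)=j}$, and define the equivariant map

$$
\sigma(\omega)=\sum_{i=1}^c x_i\Big(\prod_{l\in I_i\setminus\{j(i)\}}y_l\Big)w_i .
$$

Descending induction on $j$ shows that $\sigma=0$ exactly when all $x_i=0$ and all $y_j=\pm1$. These points form one orbit. At each of them, the derivative of $\sigma$ is onto $\mathcal W$.

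By (a) and (b), $\pi$ is an embedding over a neighborhood of $\mu^*$, and its image meets $\mu^*+\mathcal W$ locally only at $\mu^*$. For small $\epsilon>0$, put $\varphi_0=\mu^*+\epsilon\sigma$. The equation $\varphi_0(\omega)=\pi(e)$ then has exactly one orbit of solutions, and all of them are transverse.

Suppose that an equivariant map $\varphi_1:K\to\mathcal O$ misses $\pi(E)$. Since $\pi(E)$ is closed in $\mathcal O$, we may take $\varphi_1$ smooth, by approximation and averaging over $\Gamma$. Consider

$$
\Phi(\omega,t)=(1-t)\varphi_0(\omega)+t\varphi_1(\omega)+t(1-t)\nu_a(\omega),\qquad t\in[0,1].
$$

For small $a$ this takes values in $\mathcal O$, by convexity. By parametric transversality (Guillemin and Pollack, 1974, Chapter 2), we can choose $a$ so that zero is a regular value of $\Phi(\omega,t)-\pi(e)$.

The zero set is then a one-dimensional manifold, and it is compact by (a). Its boundary is the single orbit at $t=0$. Since $\Gamma$ acts freely, the quotient is a compact one-dimensional manifold with exactly one boundary point. No such manifold exists. ∎

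**Lemma S.2.** *Let Assumption 1 hold and let $1\le c<d$. Suppose that for each $T$ the set $\mathcal S$ contains the image of a symmetric model of codimension $c$, whose group fixes $\mu_T$ and satisfies $gV_Tg'=V_T$. Then $J_T\preceq\chi^2_c$.*

*Proof.* The maps $V_T^{-1/2}gV_T^{1/2}$ are orthogonal and preserve

$$
\mathcal X_T=\sqrt T\,V_T^{-1/2}\big((\pi(E)\cup(\mathbb R^d\setminus\mathcal O))-\mu_T\big).
$$

By Lemma S.1, $\mathcal X_T$ satisfies the hypothesis of Proposition 3.

Let $Z_T=\sqrt TV_T^{-1/2}(\hat\mu-\mu_T)$. The functions $\operatorname{dist}(\cdot,\mathcal X_T)$ are all 1-Lipschitz. Weak convergence of $Z_T$ and continuity of $F_c$ therefore give

$$
\liminf_T\mathbb P\{\operatorname{dist}(Z_T,\mathcal X_T)^2\le x\}\ge F_c(x).
$$

The distance from $Z_T$ to the part of $\mathcal X_T$ coming from $\mathbb R^d\setminus\mathcal O$ diverges in probability, so that part can be removed. Finally, $\pi(E)\subset\mathcal S$, and replacing $V_T$ by $\hat V$ changes the criterion by a factor $1+o_{\mathbb P}(1)$, uniformly in $\mu$. ∎

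If $\mathcal S=\pi(E)$, then $\mathcal S$ is a smooth submanifold of codimension $c$ near $\mu^*$. The usual tangent-space approximation gives

$$
J_T\overset{d}{\to}\chi^2_c\qquad\text{when }\mu_T\equiv\mu^*. \tag{S5}
$$

### S.3 Proof of Proposition 1

The space $\mathcal A$ is closed under multiplication. Because each restriction involves one column, $\mathcal A$ contains the constant tuples $E_j$, where $E_j$ projects on the $j$-th coordinate. Hence $\mathcal A=\mathcal A_d\oplus\mathcal A_o$, where the tuples in $\mathcal A_o$ have zero diagonals. The nonsingular elements of $\mathcal A$ form a Lie group $\mathcal K$, since the inverse of such an element is a polynomial in it.

Let $(G^*,\Psi^*)$ satisfy the rank condition. The kernel of the Jacobian there consists only of rescalings by $\mathcal A_d$. Considering the direction $G^*A$ shows that

$$
A\in\mathcal A_o,\quad A\Psi^*+\Psi^*A'=0\quad\Longrightarrow\quad A=0. \tag{S6}
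$$

*The symmetric model.* Let $\mathcal D$ be the set of positive diagonal tuples. Let $\mathcal N\subset\mathcal K$ be the closed subgroup of tuples whose matrices are all products of a permutation matrix and a diagonal matrix. Its Lie algebra is $\mathcal A_d$. Define $E=(\mathcal K\times\mathcal D)/\mathcal N$ through

$$
(A,\Psi)\sim(AL,\ L^{-1}\Psi L^{-1\prime}),\qquad L\in\mathcal N .
$$

The action is free and proper, so $E$ is a manifold of dimension $\dim\mathcal A_o+MN=d-(c+\delta)$.

With $G^0$ the true tuple, put $\pi[A,\Psi]=G^0A\Psi A'G^{0\prime}$. By (3), $\pi(E)\subset\mathcal S$. Let $D_j$ act on $E$ by $A\mapsto D_jA$. Then $\pi$ is equivariant for the group generated by the $\rho_j$. The fixed vectors are the tuples $G^0\Lambda G^{0\prime}$ with $\Lambda$ diagonal.

*Property (a).* Suppose $\pi[A^k,\Psi^k]$ converges in $\mathcal O$. The tuples $P_j^k=A^kE_j(A^k)^{-1}\in\mathcal A$ are orthogonal projections for the inner products $(A^k\Psi^kA^{k\prime})^{-1}$, so they are bounded. Pass to a subsequence along which $P_j^k\to P_j$ for all $j$.

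Set $U_k=\sum_jP_j^kP_j\in\mathcal A$. Then $U_k\to I$ and $U_kP_j=P_j^kU_k$. Fix a large $k_0$ and put $\bar A=U_{k_0}^{-1}A^{k_0}$, so that $P_j=\bar AE_j\bar A^{-1}$.

For large $k$, the tuple $(U_k\bar A)^{-1}A^k$ commutes with every $E_j$. It is therefore diagonal and belongs to $\mathcal N$. Thus $[A^k,\Psi^k]=[U_k\bar A,\tilde\Psi^k]$ for some $\tilde\Psi^k\in\mathcal D$. Here $U_k\bar A\to\bar A$, and convergence of the covariance matrices makes $\tilde\Psi^k$ converge in $\mathcal D$. This proves properness.

*Property (b).* Take $\mu^*=\pi[I,\Psi^*]$. Up to congruence by $G^0$, the derivative there is

$$
(A,\Lambda)\mapsto A\Psi^*+\Psi^*A'+\Lambda,\qquad A\in\mathcal A_o,\quad \Lambda\text{ diagonal}.
$$

It is injective by (S6), and its range contains the fixed vectors.

For uniqueness, suppose $A\Psi A'=\Psi^*$ with $A\in\mathcal K$, and let $P_j=AE_jA^{-1}$. Then $P_j\Psi^*$ is symmetric. For $i\ne l$, the tuple $B=E_iP_jE_l-E_lP_jE_i$ belongs to $\mathcal A_o$, and $B\Psi^*$ is skew-symmetric. By (S6), $B=0$.

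Thus every $P_j$ is diagonal, and it has rank one in each regime. It follows that $A\in\mathcal N$ and $[A,\Psi]=[I,\Psi^*]$.

*Conclusion.* Lemma S.2 proves (i). For (ii), $I\in\mathcal L$ gives $\mathcal A\subset\mathcal L$, and closure under multiplication gives the reverse inclusion.

If $\delta=0$, then $\mathcal L=G^0\mathcal A$ and $\mathcal S=\pi(E)$. When the true parameter satisfies the rank condition, we may take $\mu^*$ to be the true moment vector. Then (S5) proves (iii). ∎

### S.4 Proof of Proposition 2

Write $\langle b,h\rangle$ for the common value in (6). This bilinear form vanishes whenever some $b_m=0$ or some $h_l=0$. It therefore depends only on $(b_m,h_l)$, for any chosen $m$ and $l$. Hence there is a constant $C_0$ such that

$$
|\langle b,h\rangle|\le C_0\|b_m\|\,\|h_l\|\qquad\text{for all }m,l. \tag{S7}
$$

*The symmetric model.* Let $\Theta$ be the set $\{(b,h)\in\mathcal B\times\mathcal H:\langle b,h\rangle=1\}$ modulo $(b,h)\sim(tb,h/t)$, $t\neq0$. It is a manifold of dimension $\dim\mathcal B+\dim\mathcal H-2$. Let $E\subset\Theta\times\mathcal O$ be defined by

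$$
(I-h_mb_m')\,(\Sigma_mb_m,\ C_m)=0,\qquad m=1,\dots,M .
$$

For fixed $(b,h)$, these linear equations in $\mu$ have rank $M(N-1)(1+q)$. Hence $E$ is a manifold of dimension $d-c$. Its projection $\pi$ to $\mathcal O$ has image $\mathcal S$.

Let $(b^0,h^0)$ be the true value. Let the nontrivial element of $\{\pm1\}$ act on $\mu$ by (5), and on $\Theta$ by $(b_m,h_m)\mapsto(Q_m'b_m,Q_mh_m)$. By (6), the latter map is

$$
(b,h)\mapsto\big(b-2\langle b,h^0\rangle b^0,\ \ h-2\langle b^0,h\rangle h^0\big),
$$

so it preserves $\mathcal B\times\mathcal H$. The action preserves $E$, and $\pi$ is equivariant.

The fixed space $\mathcal F$ of (5) consists of the $\mu$ for which $\Sigma_mb_m^0$ and the columns of $C_m$ are multiples of $h_m^0$. Thus $\mathcal F\cap\mathcal O$ is the fiber of $E$ over $(b^0,h^0)$. At every point of this fiber, the range of the derivative of $\pi$ contains $\mathcal F$.

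*Property (a).* On $E$ we have $h_m=\Sigma_mb_m/(b_m'\Sigma_mb_m)$. Hence $\|h_m\|\|b_m\|\le C$ when $\mu$ lies in a compact subset of $\mathcal O$.

Normalize $\|b_1\|=1$, so that $\|h_1\|\le C$. By (S7), all $\|h_m\|$ and $\|b_m\|$ are bounded away from zero. The product bound then bounds them above, which proves properness.

*Property (b): injective derivative.* Take $\mu\in\mathcal F\cap\mathcal O$, with $\Sigma_mb_m^0=\lambda_mh_m^0$. A tangent vector to $\Theta$ can be represented by $(\dot b,\dot h)\in\mathcal B\times\mathcal H$ with $\langle\dot b,h^0\rangle=\langle b^0,\dot h\rangle=0$.

Differentiate (4) with $\mu$ held fixed, and premultiply by $b_m^{0\prime}$ to see that $\dot\lambda_m=0$. A vector in the kernel therefore satisfies

$$
\Sigma_m\dot b_m=\lambda_m\dot h_m\quad\text{for all }m,\qquad \langle\dot b,h^0\rangle=\langle b^0,\dot h\rangle=0. \tag{S8}
$$

Adding multiples of $h_m^0h_m^{0\prime}$ to $\Sigma_m$ lets us choose the $\lambda_m>0$ freely. This keeps $\mu$ in $\mathcal F\cap\mathcal O$ and leaves $\Sigma_m\dot b_m$ unchanged.

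Put $\kappa=\langle\dot b,\dot h\rangle=\dot b_m'\Sigma_m\dot b_m/\lambda_m\ge0$. With constants that do not depend on the $\lambda_m$,

$$
\|\dot b_m\|^2\le C\lambda_m\kappa,\qquad \|\dot h_m\|^2\le C\kappa/\lambda_m .
$$

By (S7), $\kappa^2\le C'(\lambda_1/\lambda_2)\kappa^2$. If $\lambda_2/\lambda_1$ is large, then $\kappa=0$, and so $\dot b=\dot h=0$. Thus (S8) has only the zero solution on a nonempty open subset $\mathcal U$ of $\mathcal F\cap\mathcal O$.

*Property (b): uniqueness.* Let $\mu\in\mathcal U$, and let $(b,h)$ solve (4) with variances $\tilde\lambda_m$. Put $\alpha=\langle b^0,h\rangle$ and $\beta=\langle b,h^0\rangle$. Symmetry of $\Sigma_m$ gives $\tilde\lambda_m\alpha=\lambda_m\beta$, so $\alpha$ and $\beta$ vanish together.

If they are nonzero, then $\dot b=b-\beta b^0$ and $\dot h=(\beta/\alpha)(h-\alpha h^0)$ solve (S8). Hence $(b,h)\sim(b^0,h^0)$.

It remains to exclude $\alpha=\beta=0$ for some $\mu\in\mathcal U$. In this case $h_m$ and $h_m^0$ are linearly independent. If $q\ge1$, this forces $C_m=0$, which fails for almost every $\mu\in\mathcal F$.

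Let $q=0$. The classes $(b,h)$ with $\alpha=\beta=0$, if there are any, form a manifold of dimension $\dim\mathcal B+\dim\mathcal H-4$. For each of them, $\Sigma_mb_m$ ranges over all vectors $y$ orthogonal to $b_m^0$ as $\mu$ ranges over $\mathcal F$. Indeed, one can take

$$
\Sigma_m=yh_m'+h_my'-(b_m'y)h_mh_m' .
$$

So (4) imposes $M(N-2)$ independent linear conditions on $\mathcal F$. The set of $\mu$ admitting such a solution is therefore the smooth image of a manifold of dimension

$$
\dim\mathcal F-M(N-2)+\dim\mathcal B+\dim\mathcal H-4=\dim\mathcal F-(c-M+2).
$$

Since $c\ge M-1$, this set has measure zero in $\mathcal F$. Almost every $\mu^*\in\mathcal U$ thus satisfies (b). Lemma S.2 and (S5) complete the proof. ∎

### S.5 Proof of Proposition 4

Model (9) has $n^2+3n+1$ parameters and $(n+1)(n+2)$ moments, so there is one overidentifying restriction.

Consider the point $H_1=I$, $H_2=2I$, $R=(1,\dots,1)$, $\Omega_m=1$, and a vector in the kernel of the Jacobian. The first regime is a Cholesky factorization, so $\dot G_1=0$ and hence $\dot R=0$. In the second regime, $\dot H_2$ is skew-symmetric, and therefore tridiagonal by (9). It also satisfies $\dot H_2R'=0$. Reading this equation row by row gives $\dot H_2=0$, and then $\dot\Omega_2=0$. The rank condition thus holds at this point.

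Every point of the model satisfies

$$
\Sigma_{zu,1}\Sigma_{u,1}^{-1}\Sigma_{uz,1}=RR'=\Sigma_{zu,2}\Sigma_{u,2}^{-1}\Sigma_{uz,2}. \tag{S9}
$$

Put $\tau_1=\tau$ and $\tau_2=1-\tau$. Under the stated DGP, the vectors $X_m=\sqrt{T\tau_m}\,H_m^{-1}\hat\Sigma_{uz,m}$ converge to independent $N(0,I_n)$ vectors. The function

$$
g(X_1,X_2)=\sqrt{\tau_2}\,\|X_1\|-\sqrt{\tau_1}\,\|X_2\|
$$

is 1-Lipschitz.

On the event $J_T\le x$, choose a model point with criterion at most $x+1/T$. Let $\tilde X$ be its cross-covariances, standardized in the same way as $X$. Then $\|\tilde X-X\|^2\le x+o_{\mathbb P}(1)$, and its innovation covariance matrices converge to the true ones.

By (S9), $g(\tilde X)=o_{\mathbb P}(1)$. Hence $|g(X)|\le\sqrt x+o_{\mathbb P}(1)$ on this event, which gives the stated bound. The final assertion follows from $W_m/n\overset{\mathbb P}{\to}1$. ∎

## References

Akopyan, A. and Karasev, R. (2020). Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. In *Geometric Aspects of Functional Analysis*. Springer. arXiv:1808.07350.

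Andrews, D. W. K. (2017). Identification-robust subvector inference. Cowles Foundation Discussion Paper.

Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. *Econometrica*, 84.

Angelini, G., Fanelli, L. and Neri, L. (2024). Invalid proxies and volatility changes. arXiv:2403.08753.

Bacchiocchi, E. and Kitagawa, T. (2024). SVARs with breaks: Identification and inference. arXiv:2405.04973.

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123.

Bei, X. and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Brüggemann, R., Jentsch, C. and Trenkler, C. (2016). Inference in VARs with conditional heteroskedasticity of unknown form. *Journal of Econometrics*, 191.

Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis*, 13.

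Guggenberger, P., Kleibergen, F. and Mavroeidis, S. (2024). A powerful subvector Anderson–Rubin test in linear instrumental variables regression with conditional heteroskedasticity. *Econometric Theory*, 40.

Guggenberger, P., Kleibergen, F., Mavroeidis, S. and Chen, L. (2012). On the asymptotic sizes of subset Anderson–Rubin and Lagrange multiplier tests in linear instrumental variables regression. *Econometrica*, 80.

Guillemin, V. and Pollack, A. (1974). *Differential Topology*. Prentice-Hall.

Inoue, A., Jordà, Ò. and Kuersteiner, G. M. (2025). Uniform validity of the subset Anderson–Rubin test under heteroskedasticity and nonlinearity. arXiv:2507.01167.

Klartag, B. (2018). Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *Journal of Geometric Analysis*, 28.

Lanne, M. and Lütkepohl, H. (2008). Identifying monetary policy shocks via changes in volatility. *Journal of Money, Credit and Banking*, 40.

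Lanne, M., Lütkepohl, H. and Maciejowska, K. (2010). Structural vector autoregressions with Markov switching. *Journal of Economic Dynamics and Control*, 34.

Lazer, A. C. and Solimini, S. (1988). Nontrivial solutions of operator equations and Morse indices of critical points of min-max type. *Nonlinear Analysis*, 12.

Lewis, D. J. (2022). Robust inference in models identified via heteroskedasticity. *Review of Economics and Statistics*, 104.

Magnusson, L. M. and Mavroeidis, S. (2014). Identification using stability restrictions. *Econometrica*, 82.

Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics*, 85.

Schlaak, T., Rieth, M. and Podstawski, M. (2023). Monetary policy, external instruments, and heteroskedasticity. *Quantitative Economics*, 14.
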